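# SHARP LIMITS ON THE NUMBER OF RELEVANT GROUPS FOR THE GROUP BRIDGE IN THE COX MODEL WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The group bridge estimator in the Cox model is known to have a group oracle property when the relevant groups are fixed and the number of covariates satisfies $d^4/n\to0$. We determine how many relevant groups it can accommodate. We assume Gaussian covariates with a regular covariance matrix, disjoint groups of bounded size, censoring independent of the covariates and failure times, and $d\le n^{1-\nu}$ for some $\nu>0$. There are $s\ge n^\nu$ relevant groups with effects of constant size, and $J_0\ge1$ irrelevant groups. For bridge index $\gamma\in(0,1)$, put $\lambda_n^*=n^{\gamma/2}\{\log(1+J_0)\}^{1-\gamma/2}$. Some tuning rule, possibly data-dependent, gives correct group selection and root-$n$ equivalence to the oracle estimator if and only if $s\lambda_n^*=o(\sqrt n)$. For $\gamma=1/2$ and bounded $J_0$, this is exactly $d^4/n\to0$. Some nonrandom tuning gives correct group selection and consistent estimation if and only if $s\lambda_n^*=o(n)$. Both limits arise because the penalty shrinks the whole coefficient vector by a common factor, which we identify through the digamma function.

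*Key words and phrases:* Cox regression, diverging signal strength, group bridge penalty, lower bound, oracle property, shrinkage bias.

## 1. Introduction

Bridge penalties are attractive because they remove small coefficients while leaving large ones almost unbiased. For least squares, this was made precise by Knight and Fu (2000) in fixed dimension. Huang, Horowitz, and Ma (2008) allowed a growing number $s$ of nonzero coefficients, bounded away from zero and infinity, and controlled the bias at penalty level $\lambda_n$ by requiring $\lambda_n\sqrt{s/n}\to0$. Huang et al. (2009) introduced the group bridge for grouped covariates.

Huang et al. (2014) carried the group bridge over to the Cox model. Their group oracle theorem allows $d$ covariates with $d^4/n\to0$, but it keeps the relevant groups and their coefficients fixed. Sufficient conditions for other penalized Cox estimators in growing dimension are given by Cai et al. (2005), Wang et al. (2009), Bradic, Fan, and Jiang (2011), Huang et al. (2013) and Nishiyama (2026). We know of no result that determines how many relevant groups a bridge-type penalty can carry in this model.

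For effects of constant size, the question lies outside the usual regularity conditions. With time-independent covariates, the Fisher information for the scale of the coefficient vector is at most $\pi^2/6$ per subject, however many effects there are. The information matrix therefore degenerates as $s$ grows. Each relevant group pulls the scale toward zero through its penalty, and these $s$ contributions add up in this single direction. As a result, the bias condition becomes $\lambda_ns/\sqrt n\to0$.

We obtain matching upper and lower bounds under conditions (H1)–(H4) below. These require regular Gaussian covariates, bounded disjoint groups, effects of constant size, independent censoring, $s\ge n^\nu$ and $d\le n^{1-\nu}$. Apart from an explicit logarithmic factor, the oracle property is lost at $s=n^{(1-\gamma)/2}$, whatever the tuning rule. With nonrandom tuning, selection and consistent estimation become incompatible at $s=n^{1-\gamma/2}$. For $\gamma=1/2$ these orders are $n^{1/4}$ and $n^{3/4}$. Thus the exponent 4 of Huang et al. (2014) is exactly critical once the number of relevant groups may grow.

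Two earlier phenomena are close to ours. Sun and Zhang (2010, 2012) showed that the $L_1$-penalized joint likelihood of Städler, Bühlmann, and van de Geer (2010) can overestimate the noise level in linear regression. Zhang, Zhou, and Ye (2022) found a multiplicative inflation of the unpenalized Cox estimator when $d$ is proportional to $n$ and the signal strength is bounded. Here $d/n\to0$, the signal strength diverges, and the unknown baseline hazard plays the part of an unknown noise level.

Section 2 contains the model and the results. Section 3 works out two examples, and Section 4 discusses the scope. All proofs are in the Appendix.

## 2. Group Bridge Selection with Many Relevant Groups

### 2.1. Model and conditions

We observe independent copies $(T_i,\delta_i,Z_i)$, $i=1,\dots,n$, with $T_i=\min(\widetilde T_i,C_i)$, $\delta_i=I(\widetilde T_i\le C_i)$ and $Z_i\in R^d$. Given $Z_i$, the failure time $\widetilde T_i$ has hazard $h_0(t)\exp(\beta_0'Z_i)$. The cumulative baseline hazard $H_0$ is an increasing bijection of $[0,\infty)$. With $R_i=\{k:T_k\ge T_i\}$, put
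$$l_n(\beta)=\sum_{i:\delta_i=1}\Big\{\log\sum_{k\in R_i}e^{\beta'Z_k}-\beta'Z_i\Big\},\qquad P(\beta)=\sum_{j=1}^Jc_j\|\beta_{A_j}\|_1^\gamma ,$$
where $A_1,\dots,A_J$ are the groups and $\gamma\in(0,1)$ is fixed. The group bridge estimator $\widehat\beta$ is any global minimizer of $G_n=l_n+\lambda_nP$, with $\lambda_n>0$.

The first $s$ groups are relevant and the other $J_0=J-s$ are not. Let $B_1$ and $B_2$ be the corresponding sets of coordinates, and let $\mathcal B=\{\beta:\beta_{B_2}=0\}$. The oracle estimator $\widetilde\beta$ minimizes $l_n$ over $\mathcal B$. We call $\widehat\beta$ *group selection consistent* if $\{j:\widehat\beta_{A_j}\ne0\}=\{1,\dots,s\}$ with probability tending to one. It has the *oracle property* if, in addition, $\sqrt n\|\widehat\beta-\widetilde\beta\|_\infty\to_p0$.

The model may vary with $n$, subject to the following conditions for fixed $K\ge1$ and $\nu>0$.

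(H1) $Z_i\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. With blocks indexed by $B_1$ and $B_2$, each column of $\Pi=\Sigma_{11}^{-1}\Sigma_{12}$ has $L_1$ norm at most $K$.

(H2) The groups partition $\{1,\dots,d\}$, $|A_j|\le K$, and $1\le c_j\le K$. For $j\le s$, $1/K\le\|\beta_{0A_j}\|_1\le K$. For $j>s$, $\beta_{0A_j}=0$.

(H3) $C_i\in(0,\infty]$ is independent of $(Z_i,\widetilde T_i)$, and $\Pr(\delta_i=1)\to\theta\in(0,1]$.

(H4) $s\ge n^\nu$, $J_0\ge1$ and $d\le n^{1-\nu}$.

The bound on $\Pi$ is not an irrepresentable condition, since $K$ is arbitrary. Under (H2), $P(\beta_0)$ is of exact order $s$. We assume no lower bound on the information matrix $I(\beta_0)=E\{\delta\operatorname{Var}(Z\mid T,\delta=1)\}$, for the following reason.

**Proposition 1.** *For time-independent covariates with any distribution, $\beta_0'I(\beta_0)\beta_0\le\pi^2/6$.*

So, for such covariates, a fixed positive lower bound on the eigenvalues of $I(\beta_0)$ permits only boundedly many effects of constant size.

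### 2.2. Asymptotic properties

Let $\psi=\Gamma'/\Gamma$. For $0\le a<\infty$, the equation
$$\psi(1)-\psi(t)=\gamma a\,t^{\gamma-1}\tag{2.1}$$
has a unique positive root $t_a$, with $t_0=1$ and $t_a<1$ for $a>0$. Set $t_\infty=0$.

**Theorem 1.** *Assume (H1)–(H4). If $\lambda_n$ is nonrandom and $\lambda_nP(\beta_0)/(\theta n)\to a\in[0,\infty]$, then*
$$\|\widehat\beta-t_a\beta_0\|_2/\|\beta_0\|_2\to_p0 .$$

Write
$$m_n=\log(1+J_0),\qquad \lambda_n^*=n^{\gamma/2}m_n^{1-\gamma/2}.$$

**Theorem 2.** *Assume (H1)–(H4), and let $\lambda_n$ be nonrandom with $\lambda_ns=o(n)$. Then $\|\widehat\beta-\beta_0\|_\infty\to_p0$, and:*

*(i) If $\lambda_n/\lambda_n^*\to\infty$, then $\widehat\beta$ is group selection consistent. If $\lambda_n/\lambda_n^*\to0$, then $\Pr(\widehat\beta_{B_2}=0)\to0$.*

*(ii) Let $\lambda_n/\lambda_n^*\to\infty$ and $\lambda_nP(\beta_0)/\sqrt n\to\alpha<\infty$. If $k=k_n\in B_1$ satisfies $\beta_{0k}\to b$ and $(\Sigma_{11}^{-1})_{kk}\to v$, then*
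$$\sqrt n(\widehat\beta_k-\beta_{0k})\to_dN\Big(-\frac{6\gamma\alpha b}{\pi^2\theta},\ \frac{v+6b^2/\pi^2}{\theta}\Big).$$

The selection condition of Huang et al. (2014) has $d$ where $\lambda_n^*$ has $m_n$. The logarithmic scale appears among the sufficient conditions for marginal least squares bridge estimators in Huang, Horowitz, and Ma (2008).

In (ii) the bias is proportional to the coefficient, so the largest effects are the most biased. The limit is continuous even when $b=0$. Hence, in this range, a given zero inside a relevant group is estimated as zero with probability tending to zero.

### 2.3. Lower bounds

The next theorem is our main result.

**Theorem 3.** *Assume (H1)–(H4).*

*(i) There is a choice of $\lambda_n$, possibly data-dependent, for which $\widehat\beta$ has the oracle property if and only if*
$$s\,m_n^{1-\gamma/2}=o\big(n^{(1-\gamma)/2}\big).\tag{2.2}$$
*Under (2.2), a nonrandom choice suffices.*

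*(ii) There is a nonrandom $\lambda_n$ for which $\widehat\beta$ is group selection consistent and $\|\widehat\beta-\beta_0\|_\infty\to_p0$ if and only if*
$$s\,m_n^{1-\gamma/2}=o\big(n^{1-\gamma/2}\big).\tag{2.3}$$

*Both conditions remain necessary when $\|\cdot\|_\infty$ is replaced by the average error $\|\cdot\|_1/s$.*

The lower bound in (i) covers AIC, BIC, GCV and every other selector. For $\gamma=1/2$, (2.2) reads $s^4m_n^3/n\to0$. If $J_0$ is bounded, this is equivalent to $d^4/n\to0$.

The shrinkage behind Theorem 3 does not depend on normality.

**Proposition 2.** *Take any data set, with time-dependent covariates and overlapping groups allowed. If $\widetilde\beta$ exists and $\widehat\beta\in\mathcal B$, then*
$$P(\widehat\beta)\le P(\widetilde\beta)\Big[1-\min\Big\{\frac\gamma4,\ \frac{\gamma^2\lambda_nP(\widetilde\beta)}{8n(2+\log n)^2}\Big\}\Big].$$

Suppose that (H2) holds, that $\|\widetilde\beta-\beta_0\|_\infty\to_p0$, and that $\lambda_n\ge n^{\gamma/2}$, as the conditions of Huang et al. (2014) require. Proposition 2 and (A.5) below then show that the oracle property forces $s=o(n^{(1-\gamma)/2}\log^2n)$. Under these assumptions, no covariate distribution can improve the exponent in (2.2).

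## 3. Examples

Both examples use $\gamma=1/2$ and enlarge the first simulation design of Huang et al. (2014) to $J$ groups of size three. Thus $16\Sigma=I+ERE'$, where $E$ is the group incidence matrix and $R_{jk}=0.4^{|j-k|}$. Condition (H1) follows by applying
$$(I+ERE')^{-1}=I-E(R^{-1}+3I)^{-1}E'$$
to the relevant block, because $R^{-1}$ is diagonally dominant. Give each of the first $s$ groups the coefficients $(1,1,1)$ and take $c_j=\sqrt3$, so that $P(\beta_0)=3s$. There is no censoring.

**Example 1.** Let $J=2s$ and $s\sim n^{1/4}/\sqrt{\log n}$. Then $d^4/n\to0$, but $s^4m_n^3/n\to\infty$. No tuning rule has the oracle property, although selection and estimation can both be consistent.

**Example 2.** Let $J=2s$ and $\lambda_n=\sqrt n$. This is the order at which the limit law of Huang et al. (2014) produces zeros inside relevant groups. By Theorem 1, the relative $L_2$ error vanishes only if $s=o(\sqrt n)$. Since $\psi(1)-\psi(1/2)=2\log2$, the coefficient vector is asymptotically halved when $s/\sqrt n\to(2\sqrt2/3)\log2\approx0.65$.

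## 4. Concluding Remarks

Our results do not contradict the theorems of Huang et al. (2014), whose eigenvalue condition excludes this setting by Proposition 1. They show how far the group oracle property extends when the relevant groups multiply. Between the two thresholds, an unpenalized refit on the selected groups equals $\widetilde\beta$ with probability tending to one, provided $\lambda_n^*\ll\lambda_n\ll n/s$.

The theorems concern global minimizers. We have not treated $d\ge n$, growing group sizes, or data-dependent tuning in Theorem 3(ii).

## Appendix: Proofs

**Preliminaries.** We write "whp" for "with probability tending to one". The positive constants $C$ and $\kappa$ do not depend on $n$ and may change from line to line. We write $\lambda$ for $\lambda_n$.

Apply $\log H_0$ to all times and keep the same symbols. Then $\widetilde T_i=\varepsilon_i-\eta_i$, where $\eta_i=\beta_0'Z_i$ and $e^{\varepsilon_i}$ is standard exponential and independent of $Z_i$. Under (H1)–(H2), $\eta_i\sim N(0,\sigma^2)$ with $\sigma^2$ of exact order $s$.

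Sums over $i$ run over the observed failures. For $\xi\in R^n$, let $p_i(\xi)$ be the probability vector on $R_i$ with $p_{ik}(\xi)\propto e^{\xi_k}$. Put
$$\ell(\xi)=-\sum_i\log p_{ii}(\xi),\qquad r(\xi)=\sum_ip_i(\xi),\qquad M(\xi)=\delta-r(\xi).$$
Then $l_n(\beta)=\ell(\mathbf Z\beta)$ for the design matrix $\mathbf Z$, and $\nabla\ell=-M$. The Hessian $L$ satisfies
$$x'L(\xi)x=\sum_i\operatorname{Var}_{p_i(\xi)}(x)\le\sum_kr_k(\xi)x_k^2 .$$

The quantity $D(\xi,\zeta)=\ell(\zeta)-\ell(\xi)+M(\xi)'(\zeta-\xi)$ is the sum of the Kullback–Leibler divergences $\mathrm{KL}\{p_i(\xi)\|p_i(\zeta)\}$. The Pinsker, Hellinger and triangle inequalities give
$$\sum_i\|p_i(\xi)-p_i(\zeta)\|_1\le\sqrt{2nD(\xi,\zeta)},\qquad \sum_k\big\{\sqrt{r_k(\xi)}-\sqrt{r_k(\zeta)}\big\}^2\le D(\xi,\zeta).\tag{A.1}$$
With $h=\|\xi-\zeta\|_\infty$, we have the standard bounds (cf. Huang et al. (2013))
$$p_{ik}(\zeta)\le e^{2h}p_{ik}(\xi),\qquad L(\zeta)\preceq e^{2h}L(\xi).\tag{A.2}$$
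A probability vector $p$ on at most $n$ points gives mass at most $e^{-x}$ to $\{k:-\log p_k>\log n+x\}$. Since $\xi_k-\log p_{ik}(\xi)$ is constant on $R_i$,
$$\operatorname{Var}_{p_i(\xi)}(\xi)\le(2+\log n)^2,\qquad E_{p_i(\xi)}(\xi-E_{p_i(\xi)}\xi)^4\le C\log^4n.\tag{A.3}$$

We use the usual Gaussian decomposition, as in Zhang, Zhou, and Ye (2022). Choose a $d\times(d-1)$ matrix $Q$ with $Q'\Sigma Q=I$ and $Q'\Sigma\beta_0=0$, whose first $q=|B_1|-1$ columns $Q_1$ lie in $\mathcal B$. Then $V=\mathbf ZQ$ has independent $N(0,1)$ entries. It is independent of the $\sigma$-field $\mathcal F$ generated by all $(\eta_k,\varepsilon_k,C_k)$. Put $V_1=\mathbf ZQ_1$. Whp, $\|V\|_{op}\le C\sqrt n$ and $\|\eta\|_2\le n$.

For $\Delta=t\beta_0+Qu$, define the norm $\rho(\Delta)=(t^2+\|u\|_2^2)^{1/2}$. Then $\mathbf Z\Delta=t\eta+Vu$, and
$$\|\Delta\|_\infty+\|\Delta_{B_2}\|_2+s^{-1/2}\|\Delta_{B_1}\|_2+s^{-1}\|\Delta_{B_1}\|_1\le C\rho(\Delta).\tag{A.4}$$

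Split $P=P_1+P_2$ over the relevant and irrelevant groups. Let
$$\mathcal N=\{\beta\in\mathcal B:1/(2K)\le\|\beta_{A_j}\|_1\le2K\text{ for all }j\le s\}.$$
A *subgradient* at $\beta\in\mathcal N$ is a vector $w$ on $B_1$ with $w_{A_j}\in\gamma c_j\|\beta_{A_j}\|_1^{\gamma-1}\partial\|\beta_{A_j}\|_1$. It satisfies $\|w\|_\infty\le C$ and $w'\beta_{B_1}=\gamma P(\beta)$. For $z\ge0$ we have $|z^\gamma-1|\le|z-1|$ and $z^\gamma\ge1+\gamma(z-1)-(z-1)^2$. Hence, for $\beta\in\mathcal N$ and all $\Delta$,
$$|P_1(\beta+\Delta)-P_1(\beta)|\le C\|\Delta_{B_1}\|_1,\tag{A.5}$$
$$P_1(\beta+\Delta)-P_1(\beta)\ge w'\Delta_{B_1}-C\|\Delta_{B_1}\|_2^2.\tag{A.6}$$

We need two Gaussian inequalities. For independent standard normal $g_k$ and $a_k\ge0$, Lemma 1 of Laurent and Massart (2000) implies
$$\Pr\Big(\sum_ka_kg_k^2>2\|a\|_1+3\|a\|_\infty x\Big)\le e^{-x}.\tag{A.7}$$
Theorem 1 of Raskutti, Wainwright, and Yu (2010) applies to the $q\times n$ standard Gaussian matrix $V_1'$. It says that, with probability at least $1-Ce^{-\kappa q}$,
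$$\|V_1'x\|_2\ge\tfrac14\sqrt q\,\|x\|_2-9\sqrt{\log n}\,\|x\|_1\quad\text{for all }x\in R^n.\tag{A.8}$$

**Proof of Proposition 1.** When $\delta=1$, $\eta=\varepsilon-T$. Therefore
$$\beta_0'I(\beta_0)\beta_0=E\{\delta\operatorname{Var}(\varepsilon\mid T,\delta=1)\}\le\operatorname{Var}(\varepsilon)=\pi^2/6.\qquad\square$$

**Proof of Proposition 2.** Put $g(t)=l_n(t\widetilde\beta)$ and $v_n=n(2+\log n)^2$. Then $g'(1)=0$. Applying (A.3) in each risk set gives $g''(t)\le v_n/t^2$. Since $l_n(\widehat\beta)\ge g(1)$, comparison with $(1-h)\widetilde\beta$ for $0\le h\le1/2$ yields
$$\lambda P(\widehat\beta)\le(1-\gamma h)\lambda P(\widetilde\beta)+2v_nh^2 .$$
Take $h=\min\{1/2,\gamma\lambda P(\widetilde\beta)/(4v_n)\}$. $\square$

Conditions (H1)–(H4) are assumed from now on. Let $f(t)=\ell(t\eta)$ and $F(t)=\log\Gamma(t)-\psi(1)(t-1)$.

**Lemma 1.**

*(a) For each $t>0$, $\{f(t)-f(1)\}/n\to_p\theta F(t)$ and $f'(t)/n\to_p\theta F'(t)$. Also $f''(1)/n\to_p\theta\pi^2/6$ and $f'(1)/\sqrt n\to_dN(0,\theta\pi^2/6)$.*

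*(b) Fix $0<t_-<t_+$. Uniformly in $t\in[t_-,t_+]$, $\|r(t\eta)\|_\infty\le(\log n)^C$ whp and $\|r(t\eta)\|_4^4=O_p(n)$. In particular, $\|r(t\eta)\|_2=O_p(\sqrt n)$ uniformly.*

*(c) $\operatorname{tr}L(\eta)/n\to_p\theta$ and $\|M(\eta)\|_2^2/n\to_p\theta$. Whp,*
$$\sum_i\sum_{k,l}p_{ik}(\eta)p_{il}(\eta)\min(|\eta_k-\eta_l|,1)\ge\kappa n .$$

**Proof.** Put $y_n=3\sigma\sqrt{\log n}$. Whp, all subjects have $|\widetilde T_k|\le y_n$ and $-2\log n\le\varepsilon_k\le\log(2\log n)$. Let $\phi_\sigma$ be the density of $\eta_k$, and let $\omega(y)=\Pr(C_1\ge y)\phi_\sigma(y)$.

Fix a finite list of functions $g$ chosen among
$$u^je^{tu}\ \ (j\le2,\ t>0),\qquad I(u\ge0),\qquad e^uI(u\le0),\qquad e^uI(u\ge1),$$
and write $\langle g\rangle=\int g(u)\exp(-e^u)\,du$. We have $\phi_\sigma(u-y)/\phi_\sigma(y)=\exp\{uy/\sigma^2-u^2/(2\sigma^2)\}$ and $y_n/\sigma^2\to0$. Dominated convergence gives, uniformly in $|y|\le y_n$,
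$$E\{I(T_k\ge y)g(\eta_k+y)\}=\omega(y)\{\langle g\rangle+o(1)\}.$$
The same holds for $g^2$. Taking $g=e^u$ shows that the subdensity of an observed failure is at most $2\omega(y)$ on this range.

Call a failure $i$ *good* if $|T_i|\le y_n$, $\omega(T_i)\ge n^{-3/4}$, and each sum $\sum_{k\in R_i\setminus\{i\}}g(\eta_k+T_i)$ is within $n^{39/40}\omega(T_i)$ of its conditional mean given subject $i$. A subject fails and violates one of the first two requirements with probability at most $4y_nn^{-3/4}+O(1/n)=O(n^{-1/5})$. When the first two hold, Chebyshev's inequality bounds the conditional probability of violating the third by $Cn^{1/20}/\{n\omega(T_i)\}\le Cn^{-1/5}$. Thus only $O_p(n^{4/5})$ failures are not good.

The omitted term $g(\varepsilon_i)$ is at most $(\log n)^C$ in size. So whp, uniformly over good $i$,
$$\sum_{k\in R_i}g(\eta_k+T_i)=n\omega(T_i)\{\langle g\rangle+o(1)\}.\tag{A.9}$$

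(a) We have $\langle u^je^{tu}\rangle=\Gamma^{(j)}(t)$. For good $i$, the mean and variance of $\eta_k+T_i$ under $p_i(t\eta)$ are therefore $\psi(t)+o(1)$ and $\psi'(t)+o(1)$. By (A.3), any other failure contributes $O(\log^2n)$ to $f''(1)$ and to $f'(t)-f'(1)$. Hence
$$f''(1)/n\to_p\theta\psi'(1)=\theta\pi^2/6,\qquad \{f'(t)-f'(1)\}/n\to_p\theta F'(t).$$

Condition on $\eta$ and the censoring times, and reveal the failures in order, each time before the corresponding identity. The identity has conditional law proportional to $e^{\eta_k}$ on the current risk set. So $-f'(1)$ is a martingale sum with total conditional variance $f''(1)$. By (A.3), its conditional fourth moments sum to $O(n\log^4n)$. The martingale central limit theorem gives the normal limit.

Finally, $f'$ is monotone, so $f'/n$ converges locally uniformly and may be integrated.

(b) Given all $(\widetilde T_k,C_k)$, the $\varepsilon_k$ are independent, with densities proportional to $e^{u-e^u}\phi_\sigma(u-\widetilde T_k)$. When $\max_k|\widetilde T_k|\le y_n$, each is nonnegative with probability $e^{-1}+o(1)\ge1/3$. By Hoeffding's inequality, whp every run of $m\ge\log^2n$ consecutive failures has at least $m/4$ members with $\varepsilon_l\ge0$.

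Let $k\in R_i$, and let $m$ count the failures $l$ with $T_i\le T_l\le T_k$. These belong to $R_i$ and satisfy $\eta_l\ge\eta_k+\varepsilon_l-\varepsilon_k$. Thus $p_{ik}(t\eta)\le4e^{t\varepsilon_k}/m$ if $m\ge\log^2n$. Different $i$ give different $m$, so
$$r_k(t\eta)\le\log^2n+4(2\log n)^{t_+}(1+\log n).$$

Next use (A.9) with $g=I(u\ge0)$. For good $i$, $k\in R_i$ and all $t\in[t_-,t_+]$,
$$p_{ik}(t\eta)\le C(1+e^{t_+\varepsilon_k})\frac{e^{-t_-(\widetilde T_k-T_i)}}{n\omega(T_i)}.\tag{A.10}$$
Let $W_k$ be the sum of the last fraction over all failures $i\ne k$ with $T_i\le\widetilde T_k$, $|T_i|\le y_n$ and $\omega(T_i)\ge n^{-3/4}$. Given subject $k$, it is a sum of independent $[0,1]$ variables with total mean at most $2/t_-$. Its conditional fourth moment is therefore bounded.

The good failures contribute at most $1+C(1+e^{t_+\varepsilon_k})W_k$ to $r_k(t\eta)$, and this bound has a bounded fourth moment. The other failures contribute a vector with $L_1$ norm $O_p(n^{4/5})$ and entries at most $(\log n)^C$. This proves (b).

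(c) We have $\operatorname{tr}L(\eta)=\sum_i\{1-\|p_i(\eta)\|_2^2\}$. By (A.10), $\max_kp_{ik}(\eta)\le Cn^{-1/4}\log n$ for good $i$. This gives the first limit.

Let $M^{(j)}$ be the sum of $\mathbf 1_i-p_i(\eta)$ over the first $j$ failures, where $\mathbf 1_i$ is a coordinate vector. Subtracting the corresponding partial sum of $1-\|p_i(\eta)\|_2^2$ from $\|M^{(j)}\|_2^2$ gives a martingale, with increments at most $2+4\|M^{(j-1)}\|_\infty$ in size. Stop it when $\|M^{(j)}\|_\infty$ exceeds $(\log n)^C$, which whp does not happen, by (b). Hence $\|M(\eta)\|_2^2-\operatorname{tr}L(\eta)=o_p(n)$.

Finally, for good $i$, (A.9) shows that $p_i(\eta)$ gives mass at least $\kappa$ to each of $\{k:\eta_k+T_i\le0\}$ and $\{k:\eta_k+T_i\ge1\}$. $\square$

The next lemma replaces the eigenvalue condition. Its truncation follows the idea of restricted strong convexity in Negahban et al. (2012).

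**Lemma 2.** *There is $\kappa_0>0$ such that, whp, for all $\xi$ with $D(\eta,\xi)\le\kappa_0n$ and all $\Delta\in R^d$,*
$$D(\xi,\xi+\mathbf Z\Delta)\ge\kappa_0n\min\{\rho(\Delta),\rho(\Delta)^2\}.$$

**Proof.** Let
$$\Phi_\xi(x)=\sum_i\sum_{k,l}p_{ik}(\xi)p_{il}(\xi)\min(|x_k-x_l|,1).$$
Fix a unit vector $(t,u)$ and put $x=t\eta+Vu$. For $k\ne l$, $x_k-x_l=t(\eta_k-\eta_l)+\sqrt2\|u\|_2g$, with $g$ standard normal given $\mathcal F$. With probability at least $\Pr(g\ge1)$, its absolute value is at least
$$|t||\eta_k-\eta_l|+\|u\|_2\ge\min(|\eta_k-\eta_l|,1).$$
So Lemma 1(c) gives $E\{\Phi_\eta(x)\mid\mathcal F\}\ge\kappa n$ whp.

The Lipschitz constant of $\Phi_\eta$ is at most $2\|r(\eta)\|_2\le\sqrt n(\log n)^C$. By Gaussian concentration, $\Phi_\eta(x)<\kappa n/2$ has conditional probability at most $\exp\{-n/(\log n)^C\}$. Take a union bound over an $n^{-2}$-net of the sphere with at most $(3n^2)^d$ points, and use the Lipschitz bound between these points. For some $\kappa_1>0$, whp $\Phi_\eta(\mathbf Z\Delta)\ge2\kappa_1n$ whenever $\rho(\Delta)=1$. By (A.1), $|\Phi_\xi-\Phi_\eta|\le2n\sqrt{2\kappa_0}$. Hence $\Phi_\xi(\mathbf Z\Delta)\ge\kappa_1n$ if $\kappa_0$ is small.

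For a centered variable $y$, the inequality $e^y-1-y\ge e^{-1}\min(y^2,1)$ gives $\log Ee^y\ge E\min(y^2,1)/4$. Apply this to $h(x-E_{p_i(\xi)}x)$ for $0\le h\le1$. The triangle and Cauchy–Schwarz inequalities yield
$$D(\xi,\xi+hx)\ge h^2\Phi_\xi(x)^2/(16n).$$
For $h>1$, convexity gives $D(\xi,\xi+hx)\ge hD(\xi,\xi+x)$. $\square$

Let $S_n^2=f'(1)^2+\|V'M(\eta)\|_2^2$, which is $O_p(nd)$ by Lemma 1. Then $|M(\eta)'\mathbf Z\Delta|\le S_n\rho(\Delta)$. So whp, for all $\Delta$,
$$l_n(\beta_0+\Delta)-l_n(\beta_0)\ge\kappa_0n\min\{\rho(\Delta),\rho(\Delta)^2\}-S_n\rho(\Delta).\tag{A.11}$$
For $\Delta\in\mathcal B$, we may replace $V$ by $V_1$, and then $S_n=O_p(\sqrt{ns})$.

In the next two lemmas, $\lambda\ge0$ is nonrandom and $\lambda s=o(n)$. Let $\check\beta$ minimize $G_n$ over $\mathcal B$, chosen as a function of $(\mathbf Z_{B_1},T,\delta)$. For $\lambda=0$ it is $\widetilde\beta$. Put $\check\xi=\mathbf Z\check\beta$, $\check r=r(\check\xi)$, $\check M=M(\check\xi)$ and $\Lambda=\sqrt n+\lambda$.

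**Lemma 3.**

*(a) Whp, $\check\beta$ exists and lies in $\mathcal N$. Moreover,*
$$\rho(\check\beta-\beta_0)=O_p(\sqrt{s/n}+\lambda s/n),\qquad D(\eta,\check\xi)=O_p(s+\lambda^2s^2/n).$$
*If $\lambda>0$, then $\rho(\widehat\beta-\beta_0)=o_p(1)$.*

*(b) $\sqrt n/\|\check M\|_2=O_p(1)$ and $\|\check r\|_2=O_p(\Lambda)$.*

**Proof.** (a) Suppose $G_n(\beta)\le G_n(\beta_0)$, and write $\rho=\rho(\beta-\beta_0)$. Lemma 2 and (A.5) give
$$\kappa_0n\min(\rho,\rho^2)\le D(\eta,\mathbf Z\beta)\le(S_n+C\lambda s)\rho .$$
Since $S_n+C\lambda s=o_p(n)$, whp $\rho\le(S_n+C\lambda s)/(\kappa_0n)$. The sublevel set is thus bounded, and all assertions follow with (A.4). In particular, Lemma 2 applies at $\check\xi$. The first-order condition at $\check\beta$ is
$$\mathbf Z_{B_1}'\check M=\lambda w\quad\text{for a subgradient }w\text{ at }\check\beta.\tag{A.12}$$

(b) Hölder's inequality gives $\|M(\eta)\|_1\ge\|M(\eta)\|_2^3/\|M(\eta)\|_4^2$. So $n/\|M(\eta)\|_1=O_p(1)$ by Lemma 1. By (A.1), $\|\check M-M(\eta)\|_1=o_p(n)$. The first assertion follows.

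For the second, we first show that, uniformly in $t\in[1/2,2]$,
$$\|V_1'M(t\eta)\|_2=O_p(\sqrt{ns}),\qquad \|\operatorname{diag}\{r(t\eta)\}^{1/2}V_1\|_{op}=O_p(\sqrt n).\tag{A.13}$$
Condition on $\mathcal F$, and fix $t$ and a unit vector $a$. By (A.7), $\|V_1'M(t\eta)\|_2^2\le5q\|M(t\eta)\|_2^2$ except with probability $e^{-q}$. By (A.7) and Lemma 1(b), $\sum_kr_k(t\eta)(V_1a)_k^2\le5n$ except with probability $\exp\{-n/(\log n)^C\}$. Take union bounds over a grid of $t$ with mesh $n^{-3}$ and, for the second inequality, over a $1/2$-net of at most $5^q$ vectors $a$. Between grid points, (A.2) shows that each $r_k$ changes by a relative amount $O(n^{-2})$. This proves (A.13).

Write $\check\beta=t\beta_0+Q_1u$, where $t\to_p1$ and $\|u\|_2\to_p0$. Whp,
$$D(\eta,t\eta)\le|t-1|\{f'(2)-f'(1/2)\}=o_p(n),$$
so Lemma 2 applies at $t\eta$. Compare $G_n(\check\beta)$ with $G_n(t\beta_0)$, using (A.5) and (A.13). This gives
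$$\kappa_0n\|u\|_2^2\le D(t\eta,\check\xi)\le O_p(\sqrt s\,\Lambda)\|u\|_2 .$$
Hence $D(t\eta,\check\xi)=O_p(s\Lambda^2/n)$.

Put $r^\circ=r(t\eta)$, $h_k=\sqrt{\check r_k}-\sqrt{r^\circ_k}$ and $x_k=h_k^2$. By (A.1), $\|x\|_1=\|h\|_2^2=O_p(s\Lambda^2/n)$. Also
$$x=M(t\eta)-\check M-2\operatorname{diag}(r^\circ)^{1/2}h .$$
Therefore (A.12) and (A.13) give $\|V_1'x\|_2=O_p(\sqrt s\,\Lambda)$. Now (A.8) yields
$$\|x\|_2=O_p(\Lambda+\Lambda^2\sqrt{s\log n}/n)=O_p(\Lambda).$$
Since $\check r_k\le2r_k^\circ+2x_k$, Lemma 1(b) completes the proof. $\square$

**Lemma 4.**

*(a) If $\lambda/\lambda_n^*\to\infty$, then $\widehat\beta=\check\beta$ whp.*

*(b) If $\lambda=O(\sqrt n)$, there are a random vector $\Delta$ and $X_n>0$, with $1/X_n=O_p(1)$, such that whp*
$$l_n(\check\beta+\Delta)\le l_n(\check\beta)-m_nX_n,\qquad P(\check\beta+\Delta)\le P(\check\beta)+Cm_n/\lambda_n^* .$$

**Proof.** The matrix $U=\mathbf Z_{B_2}-\mathbf Z_{B_1}\Pi$ is independent of $(\mathbf Z_{B_1},T,\delta)$, and hence of $(\check M,\check r)$. Its rows are independent centered Gaussian vectors, with covariance eigenvalues in $[1/K,K]$. Put $z=\|U'\check M\|_\infty$.

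(a) By (A.12), (H1) and Lemma 3(b),
$$z_1:=\|\mathbf Z_{B_2}'\check M\|_\infty\le C\lambda+z=O_p(\Lambda\sqrt{m_n}).$$
Let $\Delta=\widehat\beta-\check\beta$, $\rho=\rho(\Delta)=o_p(1)$ and $x_j=\|\Delta_{A_j}\|_1$. Lemma 2, (A.4), (A.6) and (A.12) give, whp,
$$\begin{aligned}0\ge G_n(\widehat\beta)-G_n(\check\beta)&\ge(\kappa_0n-C\lambda s)\rho^2+\sum_{j>s}(\lambda x_j^\gamma-z_1x_j)\\&\ge\kappa n\rho^2+\sum_{j>s}(\kappa nx_j^2+\lambda x_j^\gamma-z_1x_j).\end{aligned}$$
For $x>0$, a weighted geometric mean gives
$$\kappa nx+\lambda x^{\gamma-1}\ge z^*:=\{(\kappa n)^{1-\gamma}\lambda\}^{1/(2-\gamma)}.$$
The ratio $z^*/\sqrt{nm_n}$ is a constant multiple of $(\lambda/\lambda_n^*)^{1/(2-\gamma)}$, so it diverges. The ratio $z^*/(\lambda\sqrt{m_n})$ also diverges, since $n/\lambda\ge n^\nu$ eventually. Hence $z_1\le z^*$ whp. Every summand is then nonnegative, and $\rho=0$.

(b) Anderson's inequality says that increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. Thus, for standard normal $g$,
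$$\Pr\big(z\le x\|\check M\|_2\sqrt{m_n}\ \big|\ \check M\big)\le\Pr(|g|\le x\sqrt{Km_n})^{J_0}.$$
The right side tends to zero as $x\downarrow0$, uniformly in $J_0\ge1$. With Lemma 3(b), this gives $\sqrt{nm_n}/z=O_p(1)$.

We have $\|\check r\|_1\le n$ and $\|\check r\|_\infty=O_p(\sqrt n)$. So (A.7) with $x=2\log n$ shows that whp every column $U_k$ satisfies $\sum_l\check r_lU_{lk}^2\le3Kn$.

Choose $k$ with $|U_k'\check M|=z$, and let $h=\min\{\sqrt{m_n/n},\,z/(6Kn)\}$. Set $\Delta_k=h\operatorname{sgn}(U_k'\check M)$ and $\Delta_{B_1}=-\Delta_k\Pi_{\cdot k}$, with the other entries zero. Then $\mathbf Z\Delta=\Delta_kU_k$ has maximum norm $o_p(1)$. By (A.2), whp
$$l_n(\check\beta+\Delta)-l_n(\check\beta)\le-hz+3Knh^2\le-hz/2 .$$
Take $X_n=hz/(2m_n)$. By (A.5) and (H1), the penalty increases by at most
$$Kh^\gamma+Ch\le C(m_n/n)^{\gamma/2}=Cm_n/\lambda_n^*.\qquad\square$$

**Proof of Theorem 1.** The function
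$$t^{1-\gamma}\{\psi(1)-\psi(t)\}=t^{-\gamma}[1-t\{\psi(1+t)-\psi(1)\}]$$
decreases strictly from $\infty$ to $0$ on $(0,1]$, and is negative for $t>1$. So (2.1) has a unique root, and this root is the unique minimizer of $F(t)+at^\gamma$.

Write $\widehat\beta=\hat t\beta_0+Q\hat u$. Since $l_n\ge0$ and $l_n(\widehat\beta)\le G_n(0)\le n\log n$, (A.11) gives $\|\hat u\|_2=O_p(\log n)=o_p(\sqrt s)$. It remains to show that $\hat t\to_pt_a$. Subadditivity and the bound $P_1(Q\hat u)\le Cs^{1-\gamma/2}\|\hat u\|_2^\gamma$ imply
$$P(\widehat\beta)\ge\{|\hat t|^\gamma-o_p(1)\}P(\beta_0).$$

Suppose $a=\infty$. By (A.11), $l_n(\widehat\beta)\ge f(1)-o_p(n)$. Comparison with $t\beta_0$ gives $|\hat t|^\gamma\le t^\gamma+o_p(1)$ for every $t>0$. Thus $\hat t\to_p0$.

Suppose $a<\infty$. Comparison with $\beta_0$ and (A.11) give $\hat t=O_p(1)$. For fixed $t>0$, convexity yields
$$l_n(\widehat\beta)\ge f(t)+f'(t)(\hat t-t)-\|V'M(t\eta)\|_2\|\hat u\|_2 .$$
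The last term is $O_p(\sqrt{nd}\log n)=o_p(n)$. Lemma 1(a) and $G_n(\widehat\beta)\le G_n(t_a\beta_0)$ now give
$$F(t)+F'(t)(\hat t-t)+a|\hat t|^\gamma\le F(t_a)+at_a^\gamma+o_p(1).$$
Any subsequential weak limit of $\hat t$ satisfies this inequality without the error term, almost surely, for all rational $t>0$. The supremum of these tangent lines is $F$ on $(0,\infty)$ and $+\infty$ elsewhere. The limit therefore equals $t_a$. $\square$

**Proof of Theorem 2.** Consistency follows from Lemma 3(a) and (A.4).

(i) The first assertion follows from Lemma 4(a), since $\check\beta\in\mathcal N$ whp. If $\lambda/\lambda_n^*\to0$, Lemma 4(b) gives $G_n(\check\beta+\Delta)<\min_{\mathcal B}G_n$ whp. This proves the second.

(ii) The hypotheses imply $s\le n^{(1-\gamma)/2}$ eventually, and $\widehat\beta=\check\beta$ whp. Write $\check\beta-\beta_0=\tau\beta_0+Q_1u$ and $x=\tau\eta+V_1u$. Evaluate $p_{ik}$, $M$ and $L$ at $\eta$. Lemma 3(a) gives $|\tau|+\|u\|_2=O_p(\sqrt{s/n})$, so
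$$\|x\|_\infty=O_p(s\sqrt{\log n/n})=o_p(1).$$
By (A.2), $x'Lx\le CD(\eta,\check\xi)=O_p(s)$.

With $y_{ik}=x_k-E_{p_i}x$, expansion of the exponential gives
$$|p_{ik}(\check\xi)-p_{ik}-p_{ik}y_{ik}|\le Cp_{ik}\{y_{ik}^2+\operatorname{Var}_{p_i}(x)\}.$$
Let $z=V_1e$ for a nonrandom unit vector $e$. Since $\|z\|_\infty=O_p(\sqrt{\log n})$, summation yields
$$z'\check M=z'M-z'Lx+O_p(s\log n).\tag{A.14}$$
This also holds for $z=\eta$. Indeed, the remainders sum to zero within each risk set, so $\eta_k$ may be replaced there by $\log p_{ik}$. We then use $p|\log p|\le2(p+n^{-2})\log n$.

Lemma 1 gives $\|L\|_{op}\le(\log n)^C$ whp. Consequently, the two quantities
$$E(\|V_1'L\eta\|_2^2\mid\mathcal F)=q\|L\eta\|_2^2,\qquad E\{\|V_1'LV_1e-\operatorname{tr}(L)e\|_2^2\mid\mathcal F\}=(q+1)\operatorname{tr}(L^2)$$
are at most $sn(\log n)^C$ whp. Since $s(\log n)^C=o(\sqrt n)$, (A.12) and (A.14) give
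$$f''(1)\tau=-f'(1)-\lambda w'\beta_{0B_1}+o_p(\sqrt n),$$
$$\operatorname{tr}(L)\,e'u=e'V_1'M+O(\lambda\sqrt s)+o_p(\sqrt n).$$
Here $\lambda\sqrt s=o(\sqrt n)$, and $w'\beta_{0B_1}=\gamma P(\beta_0)+o_p(s)$ by (A.4) and (A.5). Given $\mathcal F$, $e'V_1'M$ is $N(0,\|M\|_2^2)$. By Lemma 1, $\sqrt n\tau$ and $\sqrt n\,e'u$ thus converge jointly to independent variables with laws
$$N\Big(-\frac{6\gamma\alpha}{\pi^2\theta},\frac6{\pi^2\theta}\Big)\quad\text{and}\quad N\Big(0,\frac1\theta\Big).$$
Finally, $\check\beta_k-\beta_{0k}=\tau\beta_{0k}+(Q_1u)_k$. Row $k$ of $Q_1$ has squared norm $(\Sigma_{11}^{-1})_{kk}-\beta_{0k}^2/\sigma^2\to v$. Take $e$ proportional to that row. $\square$

**Proof of Theorem 3.** (i) Condition (2.2) says that $s\lambda_n^*=o(\sqrt n)$. If it holds, choose $\lambda$ with $\lambda/\lambda_n^*\to\infty$ and $\lambda s=o(\sqrt n)$. Then $\widehat\beta=\check\beta$ whp. Put $\widetilde\xi=\mathbf Z\widetilde\beta$ and $\rho=\rho(\check\beta-\widetilde\beta)=o_p(1)$. The score at $\widetilde\beta$ vanishes on $\mathcal B$. Lemma 2 at $\widetilde\xi$ and (A.5) therefore give $\kappa_0n\rho^2\le C\lambda s\rho$. So whp
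$$\|\widehat\beta-\widetilde\beta\|_\infty\le C\lambda s/n=o(n^{-1/2}).$$

For the converse, we first show that
$$\widetilde\xi'L(\widetilde\xi)\widetilde\xi\le Cn\quad\text{whp}.\tag{A.15}$$
Let $\mu_i=\sum_kp_{ik}(\eta)\log p_{ik}(\eta)\in[-\log n,0]$ and $\chi_i(p)=p(\log p-\mu_i)^2$. Splitting $[0,1]$ at $n^{-2}$ shows that
$$|\chi_i(p)-\chi_i(p^*)|\le C(|p-p^*|+n^{-2})\log^2n .$$
By (A.1) and Lemma 3(a) with zero penalty,
$$\widetilde\xi'L(\widetilde\xi)\widetilde\xi\le\sum_{i,k}\chi_i\{p_{ik}(\widetilde\xi)\}\le f''(1)+O_p(\sqrt{ns}\log^2n).$$
This proves (A.15). The same lemma gives $\|\widetilde\xi\|_\infty=O_p(\sqrt{s\log n})=o_p(\sqrt n)$.

Now let $\lambda$ be arbitrary and possibly random. Suppose that $\widehat\beta\in\mathcal B$ whp and that $\|\widehat\beta-\widetilde\beta\|_1/s=o_p(n^{-1/2})$. The oracle property implies both statements. Put $\alpha_n=\lambda s/\sqrt n$. Since $l_n(\widehat\beta)\ge l_n(\widetilde\beta)$ whp, (A.5) gives
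$$G_n(\widehat\beta)\ge G_n(\widetilde\beta)-\alpha_no_p(1).\tag{A.16}$$
For fixed $h\in(0,1]$, (A.2), (A.15) and $P(\widetilde\beta)\ge\kappa s$ give, whp,
$$G_n(\widehat\beta)\le G_n\{(1-h/\sqrt n)\widetilde\beta\}\le G_n(\widetilde\beta)+Ch^2-\kappa h\alpha_n .$$
The constants do not depend on $h$. With (A.16), this shows that $\alpha_n\le Ch$ whp for every $h$. Hence $\alpha_n=o_p(1)$.

Next take $\Delta$ from Lemma 4(b) with zero penalty. This vector does not depend on $\lambda$, and whp
$$G_n(\widehat\beta)\le G_n(\widetilde\beta+\Delta)\le G_n(\widetilde\beta)-m_n(X_n-C\lambda/\lambda_n^*).$$
Since $m_n\ge\log2$, (A.16) gives $C\lambda/\lambda_n^*\ge X_n-o_p(1)$. Thus $\lambda_n^*/\lambda=O_p(1)$. The nonrandom sequence $s\lambda_n^*/\sqrt n=\alpha_n\lambda_n^*/\lambda$ therefore tends to zero, which is (2.2).

(ii) Condition (2.3) says that $s\lambda_n^*=o(n)$. If it holds, choose $\lambda$ with $\lambda/\lambda_n^*\to\infty$ and $\lambda s=o(n)$, and apply Theorem 2.

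Conversely, suppose that a nonrandom $\lambda$ gives group selection consistency and $\|\widehat\beta-\beta_0\|_1/s\to_p0$. By Theorem 1, every subsequential limit $a$ of $\lambda P(\beta_0)/(\theta n)$ has $t_a=1$. Hence $\lambda s=o(n)$. If (2.3) failed, then $\lambda/\lambda_n^*\to0$ along a subsequence. Theorem 2(i) would give $\Pr(\widehat\beta_{B_2}=0)\to0$ along that subsequence, a contradiction. $\square$

## References

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092-3120.

Cai, J., Fan, J., Li, R. and Zhou, H. (2005). Variable selection for multivariate failure time data. *Biometrika* **92**, 303-316.

Huang, J., Horowitz, J. L. and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* **36**, 587-613.

Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014). Group selection in the Cox model with a diverging number of covariates. *Statist. Sinica* **24**, 1787-1810.

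Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96**, 339-355.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142-1165.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* **27**, 538-557.

Nishiyama, Y. (2026). Oracle high-dimensional M-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241-2259.

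Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test* **19**, 209-256.

Sun, T. and Zhang, C.-H. (2010). Comments on: $\ell_1$-penalization for mixture regression models. *Test* **19**, 270-275.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**, 879-898.

Wang, S., Nan, B., Zhou, N. and Zhu, J. (2009). Hierarchically penalized Cox regression with grouped variables. *Biometrika* **96**, 307-322.

Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
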